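\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\artanh}{artanh}

\title{Edge of stability of linear networks with one conflicting label:\\ the sharpness converges to $2/\eta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a neural network is trained by gradient descent with learning rate $\eta$, the top eigenvalue of the Hessian typically climbs to $2/\eta$ and stays there. Existing proofs assume the climb, choose the initialization according to $\eta$, or only confine the eigenvalue to a window. We prove the whole phenomenon, with the exact limit, for one-hidden-layer linear networks of any width under the logistic loss. The data may be any set of two or more linearly independent examples, one of which is repeated with the opposite label. From a random initialization with any fixed density, the sharpness converges to $2/\eta$ at rate $t^{-1/2+o(1)}$, with probability tending to one as $\eta\to0$. The excess risk is $t^{-1+o(1)}$ and the predictor converges to a maximum margin direction, but only one of the two layers diverges. The proof builds on the degenerate pair that Huang et al.\ \cite{huang} used to analyze the catapult phase.
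\end{abstract}

\section{Introduction}

Gradient descent with learning rate $\eta$ is stable on a quadratic as long as the \emph{sharpness}, the top eigenvalue of the Hessian, is below $2/\eta$. Cohen et al.\ \cite{cohen} found that neural networks seek out this threshold. The sharpness first rises (\emph{progressive sharpening}), and then remains at $2/\eta$ while the loss keeps falling (the \emph{edge of stability}). If the same initialization is trained with another learning rate, the sharpness settles at the new threshold.

The parts of this observation have been explained separately. The self-stabilization theory of \cite{damian} takes progressive sharpening as a hypothesis, and \cite{gan} lists the entry into the edge regime as unresolved. In solvable models, training starts at a sharpness already of order $1/\eta$ and is shown to end at or below the threshold \cite{zhu,ahn,song,liu}. To our knowledge, the following question has stayed open even for linear networks.
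\begin{quote}
\emph{Is there a learning problem on which unmodified gradient descent, from a generic initialization chosen independently of $\eta$, provably drives the sharpness up to $2/\eta$ and makes it converge to exactly this value?}
\end{quote}

Our answer starts from an idea of Huang, Du, Xu and Liu \cite{huang}. To study the catapult phase \cite{lewkowycz} in classification, they considered a \emph{degenerate} dataset consisting of one input with both labels. Its loss is an even function of one output, the dynamics close on that output and the neural tangent kernel (NTK), and the outcome is governed by the monotonicity of the ratio between the loss derivative and the output. We place such a pair inside an otherwise separable dataset. The separable examples push the weights outward forever. The pair, whose curvature never fades, turns this growth into sharpness and removes the excess through catapults. Our contributions are the following.
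\begin{itemize}
\item We answer the question affirmatively, for every width and without any orthogonality between the examples (Theorem \ref{thm:edge} and Corollary \ref{cor:random}). No noise, clipping or hypothesis on the trajectory is used.
\item We determine the risk, the limiting direction and the size of each layer (Theorem \ref{thm:bias}). For this class of data and depth two, this answers the questions of Ji and Telgarsky \cite[Section 4]{jt-align} about constant step sizes, rates and non-separable data.
\item We show that gradient flow gives the wrong long-time picture, however small $\eta$ is. Under the flow the sharpness and both layers diverge (Proposition \ref{prop:flow}).
\end{itemize}

\section{Related Work}

\paragraph{General mechanisms.} Damian et al.\ \cite{damian} derive a predator--prey system for the sharpness and the oscillation. The logarithmic term of our Lyapunov function is modelled on their potential. Litman \cite{litman} shows that a weighted time average of the curvature along the steps tends to $2/\eta$, provided the loss is bounded and the squared step lengths are not summable. We obtain convergence of the sharpness itself, and the non-summability is one of our conclusions. MacDonald et al.\ \cite{macdonald} and Gan \cite{gan} work near a manifold of minimizers. In \cite{macdonald}, convergence to a minimizer at the threshold is obtained for one critical learning rate.

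\paragraph{Solvable models.} Zhu et al.\ \cite{zhu}, Ahn et al.\ \cite{ahn} and Song and Yun \cite{song} prove that the limiting sharpness is close to $2/\eta$ in small models started near or above the threshold. The losses in \cite{ahn,song} include that of the degenerate pair. The contraction of our variable $\mu$ appears for width one in \cite{ahn}, and $\mu/2$ is the gradient flow solution sharpness of \cite{kreisler} for the pair. The closest work is that of Liu et al.\ \cite{liu}. They prove both sharpening and self-stabilization for a width-one network with two inputs and squared loss. They clip one weight and start from a set that depends on $\eta$. The sharpness then enters the window $[1.5/\eta,4.71/\eta]$, and its upper limit is at most $2/\eta$. Nguyen et al.\ \cite{nguyen} prove that a two-neuron ReLU classifier crosses the threshold from suitable initializations.

\paragraph{Implicit bias and logistic loss.} Linear predictors converge to the maximum margin direction on separable data \cite{soudry}, for any constant learning rate \cite{wu}. There the sharpness eventually decays \cite{tarmoun}, as it does in the cross-entropy experiments of \cite{cohen}. General data split into a separable and a non-separable part \cite{jt-nonsep}. For deep linear networks, \cite{jt-align} treats separable data with gradient flow or decreasing steps. We adapt their bound on the component orthogonal to the maximum margin direction. Their discrete analysis needs summable squared steps, which fails here.

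\paragraph{Delayed bifurcations.} When an analytic system is swept slowly through a bifurcation, it becomes visibly unstable only after a delay, because it has a slow manifold of exponential accuracy. This is due to Neishtadt \cite{neishtadt}, and to Baesens \cite{baesens} for period doubling. Itin \cite{itin} discusses the effect at the edge of stability. Lemma \ref{lem:slow} is a self-contained version of this classical construction.

\section{Background}

\subsection{Setup}

The network has width $m\ge1$ and parameters $\theta=(a,W)\in\mathbb R^m\times\mathbb R^{m\times d}$. It computes $x\mapsto\beta\cdot x$ with $\beta=W^Ta$. The data are $n\ge1$ examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ and a degenerate pair $(\xi,1),(\xi,-1)$. With $\ell(x)=\log(1+e^{-x})$, the risk is
\[
\Ls(\theta)=\Rk(\beta)=\varphi(\beta\cdot\xi)+\sum_{i=1}^n\ell(y_i\,\beta\cdot x_i),\qquad \varphi(f)=\ell(f)+\ell(-f).
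\]
Gradient descent is $\theta_{t+1}=\theta_t-\eta\nabla\Ls(\theta_t)$, and the sharpness is $S(\theta)=\lambda_{\max}(\nabla^2\Ls(\theta))$. We take $\norm\xi=1$. Another nonzero length of $\xi$, an averaged loss, or a factor $m^{-1/2}$ in the network only rescales $\theta$ and $\eta$, and leaves $\eta S$ unchanged.

\subsection{Separation Condition}

Write $y_ix_i=\alpha_i\xi+z_i$ with $z_i\perp\xi$.

\begin{ass}\label{ass}
A hyperplane containing $\xi$ separates the other examples:
\[
\gamma:=\max_{w\perp\xi,\ \norm w=1}\ \min_i\ z_i\cdot w>0 .
\]
\end{ass}

We denote the maximizer by $\bar w$. The assumption says that the non-separable part of the data, in the sense of \cite{jt-nonsep}, is exactly the pair. It is in force throughout. The infimum of the risk is $\Ls_*=2\log2$, and it is not attained.

Let $\mathcal U$ be the set of initializations from which gradient flow reaches a risk strictly below $\Ls(0)$. It does not depend on $\eta$, and it contains $\{\Ls<\Ls(0)\}$.

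\begin{prop}\label{prop:flow}
The set $\mathcal U$ is open and its complement is Lebesgue null. Along gradient flow from any point of $\mathcal U$ we have $\Ls\to\Ls_*$, $\norm a\to\infty$, $\norm W_F/\norm a\to1$ and $S\to\infty$.
\end{prop}

\section{Theoretical results}

\subsection{The Degenerate Pair Alone}

Let $u=W\xi$. The output on the pair is $f=a\cdot u$ and its NTK is $\lambda=\norm a^2+\norm u^2$. Put $s=\varphi'(f)=\tanh(f/2)$ and $\sigma=\eta^2s^2$. As in \cite{huang}, a gradient step on $\varphi(f)$ alone gives
\begin{equation}\label{eq:pair}
f'=(1+\sigma)f-\eta s\lambda,\qquad \lambda'=(1+\sigma)\lambda-4\eta sf .
\end{equation}
Here and below, a prime on a state variable denotes its value after one step. Define
\[
\mu=\sqrt{\lambda^2-4f^2},\quad X=\frac{\eta\mu}4,\quad Y=\frac{\eta\lambda}4,\quad E=1-X(2-Y)=(X-1)^2+X(Y-X).
\]
At $f=0$ the sharpness of the pair is $\lambda/2$. So $E\ge0$, and $E$ vanishes exactly at the minimizers of sharpness $2/\eta$.

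\begin{prop}\label{prop:pair}
For $\eta\le1/4$, the step \eqref{eq:pair} satisfies $X'=(1-\sigma)X$ and $E'\le E-\frac12\eta^2Xs^4$.
\end{prop}

\begin{rem}
The decrease comes from the inequality $s(f-2s)\ge0$. This holds because $\varphi'(f)/f$ decreases in $|f|$, the property by which \cite{huang} distinguishes the logistic from the exponential loss.
\end{rem}

\subsection{The Full Dataset}

The pair alone can only lower $X$. The other examples supply the opposite force.

\begin{thm}\label{thm:edge}
For every compact $\mathcal K\subset\mathcal U$ there is $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0]$ and almost every $\theta_0\in\mathcal K$,
\[
\Big|S(\theta_t)-\frac2\eta\Big|\le t^{-1/2+o(1)}\qquad\text{as }t\to\infty .
\]
\end{thm}

\begin{thm}\label{thm:bias}
For the same learning rates and initializations:
\begin{enumerate}
\item $\Ls(\theta_t)-\Ls_*=t^{-1+o(1)}$, and $\displaystyle\sum_{j<t}\big(\Ls(\theta_j)-\Ls_*\big)=(1+o(1))\frac{\log^2t}{16\gamma^2}$.
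\item $\beta_t\cdot\xi\to0$ and $\beta_t/\norm{\beta_t}\to\bar w$.
\item $\norm{a_t}^2\to4/\eta$, whereas $\displaystyle\norm{W_t}_F=(1+o(1))\frac{\sqrt\eta}{2\gamma}\log t$.
\item $\sum_t\norm{\theta_{t+1}-\theta_t}^2=\infty$.
\end{enumerate}
\end{thm}

\begin{rem}
The leading term of the cumulative excess risk does not depend on the learning rate, the width or the initialization. It comes entirely from the oscillation on the pair. The separable examples contribute only $O(\log t)$.
\end{rem}

\begin{cor}\label{cor:random}
If $\theta_0$ is drawn from a fixed distribution with a density, then the conclusions of both theorems hold with probability tending to $1$ as $\eta\to0$. Moreover, for almost every $\theta_0$ they hold for almost every $\eta$ in some interval $(0,\eta_0(\theta_0))$.
\end{cor}

\begin{exmp}
Take two or more linearly independent inputs with arbitrary labels, and repeat one of them with its label flipped. The $z_i$ are linearly independent, so Assumption \ref{ass} holds. Corollary \ref{cor:random} applies to Gaussian initialization of any variance.
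\end{exmp}

\begin{exmp}
The exceptional null set cannot be removed. If all $x_i\perp\xi$ and $W_0\xi=0$, then $W_t\xi=0$ for all $t$ and no oscillation starts. For such $\theta_0\in\mathcal U$ and small $\eta$, equations \eqref{eq:mu} and \eqref{eq:sums} below give $S(\theta_t)\ge\mu_t/2\to\infty$.
\end{exmp}

The proof has three steps. First, gradient descent enters an invariant region where it is a small perturbation of \eqref{eq:pair}. There the separable examples raise $\log X$ by an amount $\rho>0$ per step, and the oscillation lowers it by about $\sigma$. Second, almost every trajectory comes back to $X\approx1$ with a visible oscillation, however far it has overshot. Third, we control the pauses between catapults, during which the oscillation can be exponentially small and $E$ can increase. We measure the oscillation by the signed distance $\zeta$ to a slow manifold, and show that
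\[
E+\rho\,(3X-2)\log(2/|\zeta|)
\]
contracts over every two steps, up to a small error. Table \ref{tab} compares the outcome with earlier results.

\begin{table}[ht]
\centering\small
\caption{Rigorous statements about the curvature late in training.}\label{tab}
\begin{tabular}{lll}
\toprule
work & hypothesis & conclusion\\
\midrule
\cite{zhu,ahn,song} & start near or above $2/\eta$ & limit close to $2/\eta$\\
\cite{liu} & start at order $1/\eta$, clipping & $\limsup S\le2/\eta$, and a window\\
\cite{macdonald} & local start, one critical $\eta$ & limit $2/\eta$\\
\cite{litman} & squared steps not summable & weighted average tends to $2/\eta$\\
this work & generic start, small $\eta$ & $|S-2/\eta|\le t^{-1/2+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

One conflicting label is enough to hold a linear network at the edge of stability forever. Sharpening never stops, because the separable examples have no finite minimizer. The catapults are damped, because the ratio $\varphi'(f)/f$ decreases. Together these facts force the exact limit $2/\eta$.

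Our results cover one hidden layer, one degenerate pair and small learning rates. They do not explain the edge of stability in nonlinear networks. They are also asymptotic: the $o(1)$ terms depend on the trajectory, and we expect the time needed to reach the edge to be exponential in $1/\eta$. With several pairs the oscillation has several directions, and with more layers the system \eqref{eq:pair} no longer closes. We leave both cases open.

\appendix
\section{Appendix}

We first prove the two propositions, and then follow the three steps described above. Unless we say otherwise, the constants $c,C>0$ and those in $O,\lesssim,\asymp$ depend only on the data. A subscript $\eta$ allows dependence on the learning rate. We write $\Delta Z=Z'-Z$.

\subsection{Notation and proofs of the propositions}

Let $V$ be the restriction of $W$ to $\xi^\perp$, so that $\theta=(a,u,V)$. Put
\[
w=V^Ta,\qquad R=\norm V_F,\qquad v=V\bar w,\qquad V_\perp=V-v\bar w^T,\qquad b=w\cdot\bar w=a\cdot v .
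\]
The margins are $M_i=\alpha_if+z_i\cdot w$, with minimum $M_*$. Let $\Psi(f,w)=\sum_i\ell(M_i)$ and denote its value by $\eps$, so that $\Ls=\varphi(f)+\eps$. Put
\[
\pi_i=-\ell'(M_i),\qquad g=\sum_i\pi_iz_i,\qquad G=g\cdot\bar w,\qquad \tilde s=s+\partial_f\Psi,\qquad r=\eta Vg .
\]
Note that $G\ge\gamma\sum_i\pi_i>0$. The gradient descent map $T$ is
\begin{gather}
a'=a-\eta\tilde su+r,\qquad u'=u-\eta\tilde sa,\qquad V'=V+\eta ag^T,\label{eq:step}\\
\text{so that}\qquad f'=(1+\eta^2\tilde s^2)f-\eta\tilde s\lambda+r\cdot(u-\eta\tilde sa).\label{eq:fexact}
\end{gather}

Suppose $M_*\ge0$. Then $\pi_i\asymp\ell(M_i)\asymp e^{-M_i}$, and since $xe^{-x}\le1$,
\begin{equation}\label{eq:weights}
\eps\asymp G\asymp\norm g\asymp e^{-M_*},\qquad \sum_i\pi_i(M_i-M_*)\lesssim\eps .
\end{equation}
The vector $\gamma\bar w$ is the point of least norm in the convex hull of the $z_i$, so $M_*\le\gamma b+C|f|$. If also $b\ge0$, then $b\,z_i\cdot\bar w\ge\gamma b\ge M_*-C|f|$, and \eqref{eq:weights} gives
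\begin{equation}\label{eq:perp}
g\cdot(w-b\bar w)\le C(1+|f|)\eps .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:flow}]
In this proof constants may depend on $\theta_0$. The flow is $\dot a=-W\nabla\Rk$, $\dot W=-a\nabla\Rk^T$. It exists for all positive times because $\Ls\ge0$, and it conserves $WW^T-aa^T$. The set $\mathcal U$ is open by continuity of the flow.

Let $\theta_0\notin\mathcal U$. By convexity, $\frac d{dt}\norm\theta^2=-4\beta\cdot\nabla\Rk\le-4(\Rk(\beta)-\Rk(0))\le0$. A bounded gradient trajectory of an analytic function converges to a critical point \cite{loj}. Since $\nabla\Rk\cdot\bar w=-G\ne0$, this point has $a=0$. Its Hessian form in a direction $(a_1,W_1)$ is
\[
(W^Ta_1)^T\nabla^2\Rk(0)(W^Ta_1)+2a_1^TW_1\nabla\Rk(0),
\]
which takes negative values. For a $C^1$ map with everywhere invertible derivative, the orbits that converge to a fixed point with an eigenvalue of modulus above $1$ start in a null set \cite{lee}. Applied to the time-one map of the flow, this shows that the complement of $\mathcal U$ is null.

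Let $\theta_0\in\mathcal U$. Eventually $\norm\beta\ge c$, and hence $\norm a\ge c$, because $\norm W_F^2-\norm a^2$ is constant. Since $\int\norm a^2\norm{\nabla\Rk}^2dt<\infty$, we have $\nabla\Rk\to0$ along a sequence of times. Along it $G\to0$, so $M_*\to\infty$, and then $f\to0$. As $\Ls$ is monotone, $\Ls\to\Ls_*$. Thus $f\to0$ and $M_*\to\infty$ along the whole flow, which forces $\norm a\to\infty$ and $\norm W_F/\norm a\to1$. Perturbing $W$ in the direction $a\xi^T$ shows that $S\ge\norm a^2\varphi''(f)\to\infty$.

We record more for later use. By the conservation law, the projection of $W$ onto $a^\perp$ is bounded. Also $\frac d{dt}\norm{V_\perp}_F^2\le C\eps$ by \eqref{eq:perp}, while $\frac d{dt}R^2=2g\cdot w\ge cM_*\eps$. Since eventually $b>0$, we obtain
\begin{equation}\label{eq:flow}
u=O(1),\qquad R/\norm a\to1,\qquad \norm{V_\perp}_F=o(R),\qquad \cos(a,v)\to1 .
\end{equation}
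\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pair}]
By \eqref{eq:pair}, $\lambda'\pm2f'=(1\mp\eta s)^2(\lambda\pm2f)$. Hence $X'=(1-\sigma)X$. Also $2-Y'=(1+\sigma)(2-Y)+\eta^2s(f-2s)$. Multiplying the two identities gives
\[
E-E'=(1-\sigma)\eta^2Xs(f-2s)-\sigma^2X(2-Y).
\]
From $f=2\artanh s$ we get $s(f-2s)\ge\frac23s^4$. So the right side is at least $\eta^2Xs^4\big(\frac23(1-\eta^2)-2\eta^2\big)\ge\frac12\eta^2Xs^4$.
\end{proof}

\subsection{An invariant region}

Let $p=a+u$, $q=a-u$ and $h=\frac12\log(\norm p/\norm q)$. Then
\begin{gather*}
\mu=\norm p\norm q,\qquad\lambda=\mu\cosh2h,\qquad f=\tfrac\mu2\sinh2h,\\
p'=(1-\eta\tilde s)p+r,\qquad q'=(1+\eta\tilde s)q+r .
\end{gather*}
We choose $\delta>0$ small, then $K$ large, and then require $\eta$ to be small. Each choice depends only on the data and the earlier choices. Let $\Omega$ be the set of $\theta$ with $p,q\ne0$ such that
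\[
\begin{array}{lll}
\text{(i) }|h|\le\delta,&\text{(ii) }p\cdot q\ge0,&\text{(iii) }R^2\ge\mu/4,\\[2pt]
\text{(iv) }\norm{V_\perp}_F^2\le\sqrt\delta R^2,&\text{(v) }\cos(p,v),\cos(q,v)\ge\frac13,\quad&\text{(vi) }Y>\frac12\text{ or }1-E\ge\frac{\eta K}2 .
\end{array}
\]
Define
\[
\Gamma=\sqrt\mu\,R,\qquad\rho=\frac{2\eta\,w\cdot g}\mu,\qquad\tau=|h|+\eta|s|+\rho,\qquad\psi(x)=\artanh\big(\eta\tanh(x/2)\big).
\]

In $\Omega$ we have $\mu\ge K$, by (i), (vi) and $1-E\le2X$. By (iii), $\mu/2\le\Gamma\le2R^2$. By (i), $0.99|f|\le\mu|h|\le|f|\le3\delta\Gamma$. By (iv) and (v), $b\ge\sqrt\mu\norm v/3\ge\Gamma/4$ and $\norm{w-b\bar w}\lesssim\delta^{1/4}\Gamma$. Therefore
\begin{equation}\label{eq:sizes}
M_i\asymp z_i\cdot w\asymp\Gamma,\qquad\rho\asymp\frac{\eta\Gamma\eps}\mu\gtrsim\eta\eps,\qquad\norm r\lesssim\sqrt\mu\,\rho,\qquad\mu\rho\le\eta e^{-c\Gamma},\qquad\tau\le2\delta .
\end{equation}

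We now expand the formulas for $p'$ and $q'$, using $2r\cdot a=\mu\rho$, $\eta(\tilde s-s)=O(\rho)$, and
\[
p/\norm p^2+q/\norm q^2=2a/\mu+O(|h|/\sqrt\mu).
\]
Together with \eqref{eq:step} and \eqref{eq:fexact}, this gives
\begin{align}
\Delta\log\mu&=\log(1-\sigma)+\rho+O(\rho\tau),\label{eq:mu}\\
h'&=h-\psi(f)+O(\rho),\label{eq:h}\\
f'&=(1+\sigma)f-4Ys+O(\mu\rho),\label{eq:f}\\
\lambda'&=(1+\sigma)\lambda-4\eta sf+\mu\rho+O(\mu\rho\tau),\label{eq:lambda}\\
p'\cdot q'&=(1-\sigma)\,p\cdot q+\mu\rho+O(\mu\rho\tau),\label{eq:pq}\\
\Delta R^2&=\mu\rho+O(\mu\rho^2).\label{eq:R}
\end{align}
Let $T_0$ be the gradient step on the pair alone. At $T_0\theta$, the values of $X$ and $Y$ are both $X(1+O(\tau))$. So for $X\le2$, \eqref{eq:mu} and \eqref{eq:lambda} yield
\begin{equation}\label{eq:E}
E(T\theta)=E(T_0\theta)+2\rho X(X-1)+Z(\theta),\qquad Z(\theta)=O(X\rho\tau).
\end{equation}
These expansions use only \eqref{eq:sizes}, and they remain valid if its constants are changed by bounded factors.

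\begin{lem}\label{lem:trap}
We have $T(\Omega)\subset\Omega$. If $\mathcal K\subset\mathcal U$ is compact and $\eta$ is small enough, then every trajectory from $\mathcal K$ enters $\Omega$.
\end{lem}

\begin{proof}
(i) If $|h|\le\delta/2$, use $\Delta h=O(\eta)$. Otherwise $|f|\ge K\delta/2\ge1$, so $|\psi(f)|\ge0.4\eta$ and $|h|$ decreases by \eqref{eq:h}.

(ii) This follows from \eqref{eq:pq}.

(iii) We have $\Delta\mu\le2\mu\rho\le4\Delta R^2$.

(iv) By \eqref{eq:perp},
\begin{equation}\label{eq:Vperp}
\Delta\norm{V_\perp}_F^2\le2\eta\,g\cdot(w-b\bar w)+\eta^2\norm a^2\norm g^2\le C\,\frac{1+|f|}\Gamma\,\Delta R^2 ,
\end{equation}
and the last factor in front of $\Delta R^2$ is at most $C\delta\le\sqrt\delta$.

(v) Let $k=\cos(p,v)$, and let hats denote unit vectors. We have $v'=v+\eta Ga$ and $r=\eta Gv+\eta V_\perp g$. The directions of $p$ and $v$ change by $O(\rho)$, and $\eta G\norm v/\norm p\asymp\rho$. A first-order expansion gives
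\begin{equation}\label{eq:cos}
\Delta k\ge c\rho(1-k^2)-C\rho\,\frac{\norm{V_\perp}_F}R+\frac{\eta G}{\norm v}(\hat p-k\hat v)\cdot a-C\rho^2 .
\end{equation}
If $k\ge2/5$, then $k'\ge1/3$ because $\Delta k=O(\rho)$. Otherwise (i) and (ii) give $\hat p\cdot a\ge\norm p/2\ge k\norm a$. The third term of \eqref{eq:cos} is then nonnegative, so $\Delta k\ge0$. The argument for $q$ is the same.

(vi) If $Y\le1/2$, then $X\le1/2$, and $E'\le E$ by \eqref{eq:E} and Proposition \ref{prop:pair}. If $Y>1/2\ge Y'$, then $X'\ge1/3$ and so $1-E'\ge1/2$.

By \eqref{eq:flow}, the flow from $\theta_0\in\mathcal U$ reaches the open set where (i)--(v) hold strictly and $\mu>2K$. Euler's method converges locally uniformly on bounded time intervals. So for small $\eta$, gradient descent from a neighbourhood of $\theta_0$ reaches a fixed bounded part of this set. There $Y\le1/2$ and $1-E\ge3X/2\ge\eta K/2$. Finitely many such neighbourhoods cover $\mathcal K$.
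\end{proof}

\subsection{Almost every trajectory reaches the edge}

Fix $\eta$ and a trajectory in $\Omega$, and put $\chi=X-1$. By \eqref{eq:R}, $R_t$ increases. It tends to infinity, since otherwise $\Gamma$ would be bounded and $\Delta R^2$ would be bounded below. Hence $\Gamma\to\infty$ and $\Delta R^2\asymp\mu\rho\to0$. Comparison with an integral gives
\begin{equation}\label{eq:sums}
\sum_t\mu_t\rho_t=\infty,\qquad\sum_t\mu_t\rho_te^{-AR_t}<\infty\quad\text{for every }A>0 .
\end{equation}

We say that a statement holds at \emph{late} times if it holds for all sufficiently large $t$. We write $\Ot(x)$ for a quantity bounded by $C_\eta\Gamma^Cx$. Every positive power of $\eps$ decays faster than every power of $1/\Gamma$. Each margin changes by $O(\eta\Gamma)$ in one step. So at late times
\begin{equation}\label{eq:slowly}
|\Delta\log\mu|\le2\eta^2,\qquad\eps_{t+1},\,\eps_{t+2}\le\eps_t^{0.9}.
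\end{equation}

\begin{lem}\label{lem:small}
At late times with $|\chi|\le3\delta$, we have $|f|\le1$ and $|f'|\ge0.8|f|-\Ot(\eps)$.
\end{lem}

\begin{proof}
At this time and during the preceding $\lceil1/\eta\rceil$ steps, \eqref{eq:slowly} and (i) give $|Y-1|\le0.01$ and $|f|\le5\delta/\eta$. Hence $|f'-f+4Y\tanh(f/2)|\le0.01$.

For $x\ge1$ we have $1.82\le4Y\tanh(x/2)\le1.87x$. So $|f|$ falls by at least $0.1$ per step while it exceeds $1$, which lasts at most $50\delta/\eta$ steps. On $[0,1]$ the function $4Y\tanh(x/2)-x$ is increasing and lies between $0.82x$ and $0.87$. So the bound $|f|\le1$ persists, and the second claim follows from \eqref{eq:f}.
\end{proof}

\begin{lem}\label{lem:dichotomy}
At least one of the following holds.
\begin{enumerate}
\item[(a)] There are arbitrarily large $t$ with $|\chi_t|\le\delta$ and $|f_t|\ge\eps_t^{2/3}$.
\item[(b)] At all late times, $\chi_t\ge\delta/2$ and $|f_t|<\delta$.
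\end{enumerate}
\end{lem}

\begin{proof}
Suppose (a) fails. At late times with $|\chi|\le\delta$ we then have $\sigma=o(\rho)$, so $\Delta\log\mu\ge\rho/2$. By \eqref{eq:sums} and \eqref{eq:slowly}, either $\chi<-\delta$ at all late times or $\chi\ge\delta/2$ at all late times.

In the first case $Y\le1-\delta/2$ and $f$ is bounded. By \eqref{eq:f},
\[
f'=\big[1-\eta\tfrac sf(\lambda-\eta sf)\big]f+\Ot(\eps),
\]
where $s/f=1/2$ at $f=0$. The bracket lies in $[-1+\delta,1-c_\eta]$, and the error is square summable by \eqref{eq:sums}. So $\sum f_t^2<\infty$ and $\sum\sigma_t<\infty$. Then \eqref{eq:mu} and \eqref{eq:sums} contradict the boundedness of $\mu$.

Thus $\chi\ge\delta/2$ at late times. We claim that for late $t$,
\begin{equation}\label{eq:persist}
|f_t|\ge\delta\ \text{ and }\ f_{t-1}f_t\le0\qquad\Longrightarrow\qquad|f_{t+1}|\ge\delta\ \text{ and }\ f_tf_{t+1}\le0 .
\end{equation}
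Say $f_t>0$, and let $A=\mu_t(\psi(f_t)-h_t)$. By \eqref{eq:h}, $-\mu_th_{t+1}=A+o(1)$. By \eqref{eq:slowly} it suffices to prove $A\ge\delta+\delta^2/2$.

Suppose $f_t\le3X_t$. We have $A\ge4X_t\tanh(f_t/2)-f_t$. The right side is concave in $f_t$. It is at least $\delta+\delta^2/2$ at $\delta$ and at least $0.6$ at $3X_t$, as required.

Suppose $f_t>3X_t$, and put $x=|f_{t-1}|$. Equation \eqref{eq:h} at time $t-1$ gives
\[
A\ge0.9x+\mu_t\big(\psi(f_t)-\psi(x)\big)-o(1).
\]
The increments of $\mu_t\psi$ lie between $4X_t$ and $8X_t$ times those of $\tanh(\cdot/2)$. Up to $o(1)$, we therefore have
\begin{itemize}
\item $A\ge4(\tanh1.5-\tanh0.5)>1$ if $x\le1$;
\item $A\ge0.9$ if $1<x\le f_t$;
\item $A\ge2.7X_t-8X_t(1-\tanh1.5)>1$ if $x>f_t$.
\end{itemize}
This proves \eqref{eq:persist}.

We cannot have $|f_t|\ge\delta$ at all late times, because \eqref{eq:mu} would give $\mu\to0$. If $|f_{t-1}|<\delta\le|f_t|$ at a late time, then $f_{t-1}f_t\le0$ by \eqref{eq:f}, and \eqref{eq:persist} leads to the same contradiction. Hence (b) holds.
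\end{proof}

\begin{lem}\label{lem:null}
The initializations whose trajectories enter $\Omega$ and satisfy (b) form a null set.
\end{lem}

\begin{proof}
Take $R_1$ large in terms of $\eta$. Let $\mathcal N$ be the Borel set of $\theta\in\Omega$ with $R\ge R_1$ whose entire forward orbit has $\chi\ge\delta/2$ and $|f|<\delta$. The analytic function $\det DT$ is nonzero at $0$ for small $\eta$, so it vanishes only on a null set. Hence preimages of null sets under $T$ are null, and it suffices to show that $\mathcal N$ is null.

Let $e=\nabla f/\sqrt\lambda$, a unit vector. Suppose that $\theta$ and $\theta+\omega$ both lie in $\mathcal N$, with
\begin{equation}\label{eq:cone}
0<\norm\omega\le\sqrt\lambda/10,\qquad|\omega\cdot e|\ge\norm\omega/\sqrt2 .
\end{equation}
The function $f$ is quadratic and $\norm{\nabla^2f}=1$. So $2\delta\ge\sqrt\lambda\,|\omega\cdot e|-\norm\omega^2/2$, which gives $\norm\omega\le4\delta/\sqrt\lambda$. On the segment between the two points, therefore, $|f|\le2\delta$, the margins are at least $c\Gamma$, and
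\[
\eta\nabla^2\Ls=\eta\lambda\varphi''(f)\,ee^T+O(\eta),
\]
where $\lambda$ and $e$ are evaluated at $\theta$. Since $\varphi''\ge(1-\delta^2)/2$ on the segment,
\[
\omega':=T(\theta+\omega)-T\theta=\omega-\kappa(\omega\cdot e)e+O(\eta\norm\omega),\qquad2+\delta/2\le\kappa\le\eta\lambda/2 .
\]
Also $e'=e+O(\eta)$, and $\norm{\omega'}\lesssim\eta\delta\sqrt\lambda$. As $\eta$ is much smaller than $\delta$, the pair $(T\theta,\omega')$ satisfies \eqref{eq:cone} again, and $|\omega'\cdot e'|\ge(1+\delta/4)|\omega\cdot e|$. Iterating contradicts the bound $\norm\omega\le4\delta/\sqrt\lambda\le1$.

So at each $\theta\in\mathcal N$ the truncated cone \eqref{eq:cone} misses $\mathcal N$. No point of $\mathcal N$ is a Lebesgue density point of $\mathcal N$, and $\mathcal N$ is null.
\end{proof}

\subsection{The slow manifold}

In \eqref{eq:step} and \eqref{eq:fexact}, replace $f$ by an independent variable $x$, including inside $\tilde s$ and $g$. Call the resulting maps $\widehat T(x,\theta)$ and $F(x,\theta)$. Thus $\theta_{t+1}=\widehat T(f_t,\theta_t)$ and $f_{t+1}=F(f_t,\theta_t)$. Define real analytic functions by $H_0=0$ and
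\[
H_{j+1}(\theta)=H_j(\theta)+\tfrac12\Big[F(H_j(\theta),\theta)-H_j\big(\widehat T(H_j(\theta),\theta)\big)\Big].
\]
For a small constant $c_0$ that depends only on the data, put
\[
\nu=\Gamma\rho,\qquad N_t=\lfloor c_0/\nu_t\rfloor,\qquad\zeta_t=f_t-H_{N_t}(\theta_t).
\]
At late times $N_t\ge\eps_t^{-1/2}$.

\begin{lem}\label{lem:slow}
At late times with $|\chi|\le3\delta$, we have $f-\zeta=\Ot(\eps)$. If moreover $|f|\le\eps^{1/6}$, then
\begin{align}
\zeta'&=-\big(1+2\chi+\Ot(f^2+\eps)\big)\zeta+O(2^{-0.9N}),\label{eq:zeta}\\
\Delta(f-\zeta)&=\Ot\big(\eps(|f|+\eps)\big).\label{eq:drift}
\end{align}
\end{lem}

\begin{proof}
Freeze $\mu,R,\Gamma,\rho,\nu,\eps,N$ at time $t$, and note that $\eta\mu\asymp1$. Complexify $\theta$, keeping dot products bilinear, and use the norm
\[
\norm{(a,u,V)}_*=\Gamma\max\big(\norm a/\sqrt\mu,\ \norm u/\sqrt\mu,\ \norm V_F/R\big).
\]
Let $\norm{\theta-\theta_t}_*<1$ and $|x|<1$. By Lemma \ref{lem:small}, the margins differ by $O(1)$ from those at time $t$. So $F$ and $\widehat T$ are holomorphic, and the first two derivatives of $\Psi$ are $O(\eps)$. The explicit formulas give
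\[
|F(0,\theta)|\le B:=C\mu\rho,\qquad\norm{\partial_x\widehat T}_*\lesssim\eta\Gamma\asymp\nu/B,\qquad\partial_xF=1-\tfrac12\eta\lambda(\theta)+O(|x|^2)+\Ot(\eps).
\]
For $|x|\le B$ they also give $\norm{\widehat T(x,\theta)-\theta}_*\lesssim\nu$ and $|1+\partial_xF|\le0.1$.

Let $D_j=H_j-H_{j-1}$, and let $\mathcal B_j$ be the ball of radius $1-j/(4N)$ about $\theta_t$. We claim that for $0\le j\le2N$, the function $H_{j+1}$ is holomorphic on $\mathcal B_j$ and
\begin{equation}\label{eq:D}
|D_{j+1}|\le2^{-j-1}B\quad\text{on }\mathcal B_j .
\end{equation}
This is clear for $j=0$. Assume it for smaller indices, so that $|H_j|,|H_{j-1}|\le B$ on $\mathcal B_{j-1}$. For $\theta\in\mathcal B_j$, write $\theta^{(j)}=\widehat T(H_j(\theta),\theta)$. If $c_0$ is small, then $\theta^{(j)}$ and $\theta^{(j-1)}$ are within $1/(8N)$ of $\theta$. Subtracting consecutive recursions gives
\begin{align*}
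2D_{j+1}(\theta)={}&\big[D_j(\theta)+F(H_j(\theta),\theta)-F(H_{j-1}(\theta),\theta)\big]\\
&+\big[D_j(\theta)-D_j(\theta^{(j)})\big]+\big[H_{j-1}(\theta^{(j-1)})-H_{j-1}(\theta^{(j)})\big].
\end{align*}
The first bracket is at most $0.1|D_j(\theta)|$ in modulus. By Cauchy's estimate, each of the others is at most $CN\nu\sup_{\mathcal B_{j-1}}|D_j|$. Since $N\nu\le c_0$, this proves \eqref{eq:D}. In particular $H_N$ and its derivative are $\Ot(\eps)$ on the ball of radius $1/4$.

Now let $|f_t|\le\eps^{1/6}$. Then $\theta_{t+1}-\theta_t=\Ot(|f_t|+\eps)$, so $\eps,\rho,\nu,N$ change by factors $1+o(1)$. By \eqref{eq:D}, replacing $N_{t+1}$ by $N$ changes $\zeta_{t+1}$ by $O(2^{-0.9N})$. This gives \eqref{eq:drift}. It also gives $\zeta_{t+1}=\Xi(f_t)+O(2^{-0.9N})$, where
\[
\Xi(x)=F(x,\theta_t)-H_N(\widehat T(x,\theta_t)).
\]
We have $\Xi(H_N(\theta_t))=2D_{N+1}(\theta_t)=O(2^{-N})$. Between $H_N(\theta_t)$ and $f_t$, the derivative of $\Xi$ is $1-2Y+\Ot(f_t^2+\eps)$. Finally $Y=X+O(f_t^2)$, because $Y^2-X^2=\eta^2f^2/4$. This proves \eqref{eq:zeta}.
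\end{proof}

Call a time \emph{silent} if $|\zeta|\le\eps^2$. At silent times the sharpening force weakens.

\begin{lem}\label{lem:silent}
At late silent times with $|\chi|\le3\delta$,
\[
\Delta\chi=O(\rho),\qquad\rho'\le(1-c\nu)\rho,\qquad1/\nu'\ge1/\nu+c .
\]
\end{lem}

\begin{proof}
Here $f=\Ot(\eps)$. So $\Delta\log\mu$ and $\Delta\log\Gamma$ are $O(\rho)$, which is $o(\nu)$. By Lemma \ref{lem:slow}, $\Delta f=\Ot(\eps^2)$. Then \eqref{eq:fexact} gives $\eta\tilde s\lambda=r\cdot u+\Ot(\eps^2)$, and hence
\[
\Delta w=V^T\big(I-uu^T/\lambda\big)r+\eta\norm a^2g+\Ot(\eps^2).
\]
Thus $\norm{\Delta w}\lesssim\nu$. By (ii), $\norm u^2\le\lambda/2$. Also $\norm r\ge r\cdot a/\norm a\gtrsim\sqrt\mu\,\rho$. Therefore
\[
g\cdot\Delta w\ge\norm r^2/(2\eta)-\Ot(\eps^3)\gtrsim\eps\nu .
\]
Using $\ell''(M_i)=\pi_i+O(\eps^2)$, $z_i\cdot w=M_i+\Ot(\eps)$ and \eqref{eq:weights}, we get
\[
\Delta(w\cdot g)=g\cdot\Delta w-\sum_i\pi_iM_i\,z_i\cdot\Delta w+\Ot(\eps^3)=-M_*\,g\cdot\Delta w+O(\eps\nu)\le-c\,\Gamma\eps\nu .
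\]
Since $w\cdot g\asymp\Gamma\eps$, both $\Delta\log\rho$ and $\Delta\log\nu$ are at most $-c\nu$.
\end{proof}

Once an oscillation has been visible, it never sinks to the size of the additive error in \eqref{eq:zeta}.

\begin{lem}\label{lem:memory}
Let $t_0$ be late and not silent, and suppose $|\chi_j|\le3\delta$ for $t_0\le j\le t$. Then $|\zeta_t|\ge2^{-N_t/2}$. Consequently, if $|f_t|\le\eps_t^{1/6}$, then
\begin{equation}\label{eq:mult}
\zeta_{t+1}=-\big(1+2\chi_t+\Ot(f_t^2+\eps_t)\big)\zeta_t .
\end{equation}
\end{lem}

\begin{proof}
The consequence follows from \eqref{eq:zeta} and $2^{-0.4N}\le\eps$. We prove the bound by induction on $t$. It is clear if $t$ is not silent.

Otherwise let $k\in[t_0,t)$ be the last non-silent time before $t$. We have $|f_k|\le\eps_k^{1/6}$, since otherwise Lemma \ref{lem:small} and \eqref{eq:slowly} would make $k+1$ non-silent. By induction, \eqref{eq:mult} applies at times $k,\dots,t-1$. Thus $|\zeta_t|\ge\eps_k^2(1-7\delta)^{t-k}$, and
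\[
\log_2(1/|\zeta_t|)\le2\log_2(1/\eps_k)+11\delta(t-k).
\]
Lemma \ref{lem:silent} at times $k+1,\dots,t-1$ gives $N_t\ge\eps_k^{-1/2}+c_0c(t-k-1)-1$. The constants $c_0$ and $c$ do not depend on $\delta$, so we may assume $22\delta\le c_0c$. Since $k$ is late, the bound follows.
\end{proof}

\subsection{The Lyapunov function}

Define
\[
P=\rho(1+3\chi),\qquad J=\log(2/|\zeta|),\qquad\En=E+PJ .
\]
At late times with $|\chi|\le3\delta$ we have $J>0$ and $E-\chi^2\asymp\eta^2f^2$.

\begin{lem}\label{lem:lyap}
Let $t_0$ be late and not silent, let $t\ge t_0$, and suppose $|\chi_j|\le3\delta$ for $t_0\le j\le t+2$. Then
\[
\En_{t+2}\le\Big(1-\frac{\rho_t+\rho_{t+1}}3\Big)\En_t+\rho_t\,\Ot(\eps_t).
\]
\end{lem}

\begin{proof}
Quantities without an index are taken at time $t$.

\emph{Case 1: $|f|>\eps^{1/5}$.} Lemma \ref{lem:small} gives $|f_{t+2}|\ge|f|/2$, so $J$ and $J_{t+2}$ are $\Ot(1)$. By Proposition \ref{prop:pair}, \eqref{eq:E} and \eqref{eq:slowly},
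\[
\En_{t+2}-\En\le-c_\eta\eps^{0.8}+\Ot(\eps^{0.9}).
\]
The claim follows because $(\rho+\rho_{t+1})\En=\Ot(\eps^{0.9})$.

\emph{Case 2: $|f|\le\eps^{1/5}$.} Put $\varpi=|\chi||f|+f^2+\eps$. We have
\[
\theta_{t+1}-\theta_t=\Ot(|f|+\eps),\qquad\chi_{t+1}-\chi=\Ot(f^2+\eps),\qquad f+f_{t+1}=\Ot(\varpi),
\]
the last by \eqref{eq:f}. At the midpoint $\theta^\circ=(\theta_t+\theta_{t+1})/2$ it follows that $f(\theta^\circ)=\Ot(\varpi)$. The estimates \eqref{eq:sizes} hold there up to factors $1+o(1)$. Hence $\nabla\Ls(\theta^\circ)=\Ot(\varpi)$ and $Z(\theta^\circ)=\Ot(\eps\varpi)$.

Within distance $\eps^{1/6}$ of $\theta_t$, the maps $T-T_0$ and $\rho$ are $\Ot(\eps)$ together with their first two derivatives. The same is therefore true of $Z$. In a Taylor expansion about $\theta^\circ$ the linear terms cancel, and we obtain
\[
Z(\theta_t)+Z(\theta_{t+1})=\Ot(\eps\varpi),\qquad\theta_{t+2}-\theta_t=-\eta\big(\nabla\Ls(\theta_t)+\nabla\Ls(\theta_{t+1})\big)=\Ot(\varpi).
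\]
Adding \eqref{eq:E} at the two times and using Proposition \ref{prop:pair} gives
\begin{equation}\label{eq:L1}
E_{t+2}-E\le-c_\eta f^4+4\rho\chi(1+\chi)+\Ot(\eps\varpi).
\end{equation}
Equation \eqref{eq:mult} holds at both times, so
\begin{equation}\label{eq:L2}
P(J_{t+2}-J)=-2\rho(1+3\chi)\log(1+2\chi)+\Ot(\eps\varpi).
\end{equation}
We also claim that
\begin{equation}\label{eq:L3}
(P_{t+2}-P)J_{t+2}\le-\rho PJ+\Ot(\eps\varpi).
\end{equation}
If $|\zeta|\ge\eps^3$, this holds because $J$ and $J_{t+2}$ are $\Ot(1)$, $P_{t+2}-P=\Ot(\eps\varpi)$ and $\rho PJ=\Ot(\eps^2)$. If $|\zeta|<\eps^3$, both $t$ and $t+1$ are silent. Since $\nu/\rho=\Gamma\to\infty$, Lemma \ref{lem:silent} gives $P_{t+2}\le(1-2\rho)P$. Also $J_{t+2}\ge J/2$, and \eqref{eq:L3} follows.

Now
\[
4\chi(1+\chi)-2(1+3\chi)\log(1+2\chi)=-4\chi^2+O(|\chi|^3)\le-3\chi^2 .
\]
So the sum of \eqref{eq:L1}--\eqref{eq:L3} yields
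\[
\En_{t+2}-\En\le-c_\eta f^4-3\rho\chi^2-\rho PJ+\Ot(\eps\varpi).
\]
Recall that $\rho\gtrsim\eta\eps$ and $\rho E=\rho\chi^2+\Ot(\eps f^2)$. Young's inequality gives $\Ot(\eps|\chi||f|)\le\rho\chi^2+\Ot(\eps f^2)$, and then $\Ot(\eps f^2)\le c_\eta f^4+\Ot(\eps^2)$. Hence $\En_{t+2}\le(1-\rho)\En+\Ot(\eps^2)$. Since $\rho_{t+1}\le2\rho$ in this case, the lemma follows.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorems \ref{thm:edge} and \ref{thm:bias}]
Take $\eta$ small enough for Lemma \ref{lem:trap}. By Lemmas \ref{lem:dichotomy} and \ref{lem:null}, the trajectory from almost every $\theta_0\in\mathcal K$ enters $\Omega$ and satisfies (a). Fix such a trajectory.

\emph{Convergence to the edge.} Choose a late time $t_0$ as in (a). It is not silent, and $\En_{t_0}\le\delta^2+O(\eta^2)+o(1)\le2\delta^2$. If $\En_t\le2\delta^2$, then $|\chi|\le3\delta$ at times $t,t+1,t+2$ by \eqref{eq:slowly}. Lemma \ref{lem:lyap} then gives $\En_{t+2}\le2\delta^2$. By induction, the lemma applies at all times $t_0+2j$.

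Let $0<A<A_1$, where $A_1$ is any number with $\eps_t\le e^{-A_1R_t}$ at late times. Such a number exists by \eqref{eq:sizes}. By \eqref{eq:R}, $R_{t+2}-R_t=o(\rho_t+\rho_{t+1})$. So $U_t=e^{AR_t}\En_t$ eventually satisfies
\[
U_{t+2}\le\Big(1-\frac{\rho_t+\rho_{t+1}}4\Big)U_t+\rho_t ,
\]
and it is bounded along the times $t_0+2j$. Equations \eqref{eq:mu} and \eqref{eq:f} cover the intermediate times. We conclude that
\begin{equation}\label{eq:rate}
\sup_{t\ge t_0}\ e^{AR_t}(\chi_t^2+f_t^2)<\infty .
\end{equation}
In particular $f\to0$, and $\mu$ and $\lambda$ tend to $4/\eta$. By \eqref{eq:sums}, $\sum\rho_t\tau_t<\infty$.

\emph{The layers and the direction.} Summing \eqref{eq:mu} and \eqref{eq:R} gives
\begin{equation}\label{eq:balance}
\sum_{j<t}\sigma_j=(1+o(1))\sum_{t_0\le j<t}\rho_j=(1+o(1))\frac{\eta R_t^2}4\to\infty .
\end{equation}
By \eqref{eq:mu} and \eqref{eq:pq}, $(\mu-p\cdot q)'=(1-\sigma)(\mu-p\cdot q)+O(\mu\rho\tau)$, and the error is summable. So $\mu-p\cdot q\to0$. Hence $2\norm u^2=\lambda-p\cdot q\to0$ and $\norm a^2\to4/\eta$. Since $\norm{\Delta u}^2=\eta^2\tilde s^2\norm a^2$ and $\sum\eps_t^2<\infty$, \eqref{eq:balance} also proves part 4 of Theorem \ref{thm:bias}.

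By \eqref{eq:Vperp}, $\norm{V_\perp}_F=o(R)$. Together with $b\ge\Gamma/4$ and $f\to0$, this proves part 2. The third term of \eqref{eq:cos} is $O(\rho\mu/R^2)$, so $\Delta k\ge c\rho(1-k^2)-o(\rho)$. As $k\ge1/3$, $\rho\to0$ and $\sum\rho_t=\infty$, we get $k\to1$. Since $u\to0$, it follows that $b=(2/\sqrt\eta+o(1))R$.

\emph{Rates in $t$.} Let $A_*=2\gamma/\sqrt\eta$. We now have $M_*=(A_*+o(1))R$. By \eqref{eq:R},
\[
\Delta R\asymp_\eta\eps=e^{-(A_*+o(1))R}.
\]
So the increments of $e^{AR_t}$ tend to infinity if $A>A_*$, and to zero if $0<A<A_*$. Hence $R_t=(1+o(1))(\log t)/A_*$, which completes part 3. It also gives $\eps_t=t^{-1+o(1)}$.

Now \eqref{eq:rate} holds for every $A<A_*$, so $\chi_t^2+f_t^2\le t^{-1+o(1)}$. Since
\[
\nabla^2\Ls=\varphi''(f)\nabla f\nabla f^T+s\nabla^2f+\Ot(\eps),\qquad\norm{\nabla f}^2=\lambda,\qquad\varphi''(0)=\tfrac12,
\]
we have $S=2/\eta+O_\eta(|\chi|+|f|)+\Ot(\eps)$. This proves Theorem \ref{thm:edge}.

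Finally, $\Ls-\Ls_*=(1+o(1))f^2/4+\eps=t^{-1+o(1)}$. Here $f^2/4=(1+o(1))\sigma/\eta^2$, and $\sum_{j<t}\eps_j=O_\eta(R_t)$ for large $t$. By \eqref{eq:balance}, the cumulative excess risk is
\[
(1+o(1))\frac{R_t^2}{4\eta}=(1+o(1))\frac{\log^2t}{16\gamma^2}.
\]
This proves part 1.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:random}]
By Proposition \ref{prop:flow}, $\mathcal U$ has full measure and is an increasing union of compact sets $\mathcal K_j$. For $\eta\le\eta_0(\mathcal K_j)$, the conclusions hold with probability at least $\mathbb P(\theta_0\in\mathcal K_j)$, which tends to $1$ as $j\to\infty$. The pairs $(\theta_0,\eta)$ for which they fail form a Borel set. Fubini's theorem on each $\mathcal K_j\times(0,\eta_0(\mathcal K_j))$ gives the second claim.
\end{proof}

\end{document}
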